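\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{assumpS}{Assumption S}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{When Does Instrument Monotonicity Have Identifying Content?\\
Nonbinary Outcomes and Finitely Valued Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when instrument monotonicity strictly reduces the identified set for the joint distribution of potential outcomes. The treatment is binary, the instrument is exogenous and finitely valued, the outcome may be discrete, continuous or mixed, and the data are compatible with monotonicity. I give an explicit criterion on the distribution of the data that is always sufficient. It is also necessary if the instrument has at most three values, if the outcome is binary, or if one of two common support conditions holds. In these cases, monotonicity has identifying content if and only if it raises the sharp lower bound on the probability of some union of two rectangles. The criterion of \cite{kamat} is the special case of a binary outcome and a binary instrument. An example shows that necessity can fail outside the listed cases.
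\end{abstract}

\section{Introduction}

This paper asks when the monotonicity assumption of \cite{ia} is informative about the joint distribution of potential outcomes, in a model where the treatment is binary but the outcome and the instrument need not be. The potential outcomes $Y_0$ and $Y_1$ take values in a Borel subset $\Y$ of a Polish space, such as a finite set or $\mathbf{R}^p$. The instrument $Z$ takes each of the values $0,\dots,K$ with positive probability, where $K\ge1$, and $D_z\in\{0,1\}$ is the potential treatment at $Z=z$. We observe $(Y,D,Z)$, where $D=D_Z$ and $Y=Y_D$. Throughout, I maintain instrument exogeneity,
\begin{align}\label{eq:exog}
(Y_0,Y_1,D_0,\dots,D_K)\perp Z~.
\end{align}
Instrument monotonicity is the further requirement that
\begin{align}\label{eq:mon}
D_0\le D_1\le\dots\le D_K~.
\end{align}
At a distribution of the data compatible with both assumptions, monotonicity has \emph{identifying content} if adding \eqref{eq:mon} to \eqref{eq:exog} strictly reduces the identified set for the distribution of $(Y_0,Y_1)$.

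Earlier work finds no such reduction for means or marginal distributions; see \cite{bp}, \cite{hv}, \cite{kitagawa21} and \cite{bhmsv}. \cite{kamat} discovered that the joint distribution behaves differently. With a binary outcome and a binary instrument, he gave necessary and sufficient conditions on the data for identifying content. He did so by obtaining both identified sets through vertex and facet enumeration and then comparing them. More recently, \cite{bsv} use linear programs to compute the largest and smallest tightening of the bounds on a given scalar parameter in finite models. With a binary instrument, they show that monotonicity can tighten the bounds on $\text{Prob}\{Y_1>Y_0\}-\text{Prob}\{Y_1<Y_0\}$ once the outcome has three values. They also illustrate why direct comparison does not scale: with six outcome values, one bound under exogeneity alone has 2,638 affine pieces. To my knowledge, no explicit necessary and sufficient criterion for the joint distribution is available beyond Kamat's binary model.

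In this paper, I derive such a criterion without computing either identified set. It consists of three sign conditions on the Fr\'echet bounds of the complier groups, each involving at most three groups and two rectangles in $\Y^2$. Any one of them implies identifying content, with an explicit lower bound on its size. Conversely, identifying content implies one of them in each of the following cases: the instrument has at most three values; the outcome is binary; the complier groups have common outcome supports; or the support of the outcome among the untreated, or among the treated, does not vary with the instrument.

The criterion shows that the binary model is special in two ways. First, with a continuous outcome, the presence of both always-takers and never-takers already gives identifying content. Second, with a multivalued instrument, neither of these types is needed, because differences between complier groups can take their place. The resulting content may leave the bounds on every single rectangle unchanged.

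\section{Identification Analysis}\label{sec:analysis}

I first fix notation. All sets below are Borel. Write $P_{d|z}(A)=\text{Prob}\{Y\in A,D=d\mid Z=z\}$. Let $\mathbf{Q}_E$ be the set of distributions $Q$ of $(Y_0,Y_1,D_0,\dots,D_K)$ such that
\begin{align}\label{eq:data}
Q\{Y_d\in A,\ D_z=d\}=P_{d|z}(A)\quad\text{for all $d$, $z$ and $A\subseteq\Y$}~,
\end{align}
and let $\mathbf{Q}_{EM}$ contain those that also satisfy \eqref{eq:mon}. The identified sets $\Theta_E$ and $\Theta_{EM}$ collect the distributions of $(Y_0,Y_1)$ under $\mathbf{Q}_E$ and $\mathbf{Q}_{EM}$. For $G\subseteq\Y^2$, the sharp lower bounds are
\begin{align*}
L_E(G)=\inf_{\mu\in\Theta_E}\mu(G)\quad\text{and}\quad L_{EM}(G)=\inf_{\mu\in\Theta_{EM}}\mu(G)~.
\end{align*}

Under monotonicity, each unit has a \emph{type} $k\in\{0,\dots,K+1\}$ such that $D_z=1\{z\ge k\}$. Type $0$ consists of the always-takers, type $K+1$ of the never-takers, and types $1,\dots,K$ are the \emph{complier groups}. Define
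\begin{align*}
\alpha_k=P_{0|k-1}-P_{0|k}~,\quad \beta_k=P_{1|k}-P_{1|k-1}\quad(1\le k\le K)~,\qquad
\alpha_{K+1}=P_{0|K}~,\quad \beta_0=P_{1|0}~.
\end{align*}
Given \eqref{eq:mon}, the restriction \eqref{eq:data} says exactly that, wherever they are defined, $\alpha_k$ and $\beta_k$ are the unnormalized distributions of $Y_0$ and $Y_1$ for type $k$. Hence
\begin{align}\label{eq:EM}
\Theta_{EM}=\{\pi_0+\dots+\pi_{K+1}:\pi_k\in\Pi_k\}~,
\end{align}
where $\Pi_k$ is the set of nonnegative measures on $\Y^2$ with first marginal $\alpha_k$ (if $k\ge1$) and second marginal $\beta_k$ (if $k\le K$). I suppose that
\begin{align}\label{eq:P}
\alpha_k\ge0~,\quad\beta_k\ge0\quad\text{and}\quad c_k\equiv\alpha_k(\Y)=\beta_k(\Y)>0\qquad\text{for }1\le k\le K~.
\end{align}
Nonnegativity is the familiar condition for $\Theta_{EM}$ to be nonempty \citep{kitagawa15}. The requirement $c_k>0$ only removes duplicates: if $c_k=0$, then the values $k-1$ and $k$ generate the same data, and deleting one of them changes neither identified set.

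The criterion is stated in terms of
\begin{align*}
F_k(A,B)=\alpha_k(A)+\beta_k(B)-c_k~,\qquad 1\le k\le K~.
\end{align*}
Every finite signed measure $\pi$ with marginals $\alpha_k$ and $\beta_k$ satisfies
\begin{align}\label{eq:F}
F_k(A,B)=\pi(A\times B)-\pi(A^c\times B^c)~.
\end{align}
In particular, $F_k(A^c,B^c)=-F_k(A,B)$. The positive part of $F_k(A,B)$ is the Fr\'echet lower bound on the mass that group $k$ places on the rectangle $A\times B$. Write $\alpha\wedge\alpha'$ for the largest measure below both $\alpha$ and $\alpha'$. Consider the following conditions, in which $k,l,m\in\{1,\dots,K\}$.

\begin{itemize}
\item[(C1)] For some $l$ and some $A,B\subseteq\Y$,
\begin{align*}
F_l(A,B)<0~,\qquad \alpha_{K+1}(A)>0~,\qquad \beta_0(B)>0~.
\end{align*}
\item[(C2)] For some $k\ne l$ and some $A,B\subseteq\Y$, we have $F_k(A,B)>0>F_l(A,B)$ and either
\begin{align*}
k<l\ \text{ and }\ (\alpha_k\wedge\alpha_{K+1})(A)>0~,\qquad\text{or}\qquad k>l\ \text{ and }\ (\beta_k\wedge\beta_0)(B)>0~.
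\end{align*}
\item[(C3)] For some $k<l<m$ and some $A,B,A',B'\subseteq\Y$,
\begin{gather*}
F_k(A,B)>0~,\qquad F_m(A',B')>0~,\\
\max\{F_l(A,B),\,F_l(A',B'),\,F_l(A\cap A',B\cup B'),\,F_l(A\cup A',B\cap B')\}<0~,\\
(\alpha_k\wedge\alpha_m)(A\cap A')>0~,\qquad(\beta_k\wedge\beta_m)(B\cap B')>0~.
\end{gather*}
\end{itemize}
When a condition holds, its \emph{slack} is the smallest absolute value of the quantities it compares with zero. The converse part of the main result uses the following assumption.

\begin{assumpS}
At least one of the following holds:
\begin{itemize}
\item[(a)] $K\le2$.
\item[(b)] $\Y$ has two elements.
\item[(c)] $\alpha_1,\dots,\alpha_K$ are mutually absolutely continuous, and so are $\beta_1,\dots,\beta_K$.
\item[(d)] $\alpha_k\ll\alpha_{K+1}$ for all $1\le k\le K$, or $\beta_k\ll\beta_0$ for all $1\le k\le K$.
\end{itemize}
\end{assumpS}

For finite $\Y$, case (c) holds whenever the testable inequalities in \eqref{eq:P} are strict at every outcome value. Case (d) says that, for one value of $d$, the null sets of $P_{d|z}$ do not depend on $z$. The main result follows, and Appendix \ref{app:prop} contains its proof.

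\begin{proposition}\label{prop:main}
Let $P$ satisfy \eqref{eq:P}.
\begin{itemize}
\item[(i)] If (C1), (C2) or (C3) holds with slack $\epsilon$, then $L_{EM}(G)\ge L_E(G)+\epsilon$ for some set $G$. This set is a rectangle under (C1) or (C2), and a union of two rectangles under (C3).
\item[(ii)] If Assumption S holds and (C1), (C2) and (C3) all fail, then $\Theta_{EM}=\Theta_E$.
\end{itemize}
Consequently, under Assumption S, the following three statements are equivalent: $\Theta_{EM}\subsetneq\Theta_E$; one of (C1)--(C3) holds; $L_{EM}(G)>L_E(G)$ for some union $G$ of at most two rectangles.
\end{proposition}

The three conditions reflect one mechanism. Consider a unit that enters treatment at $z=k$, leaves at $z=l$ and returns at $z=m$, where $0\le k<l<m\le K+1$. In the data, it counts as one unit of type $k$, plus one of type $m$, \emph{minus} one of type $l$, all with the same potential outcomes. Such a unit can therefore help to meet the Fr\'echet bounds of several groups at once. In (C1), the outer types $k$ and $m$ are the always-takers and the never-takers. In (C2) one of them is a complier group, and in (C3) both are. The restrictions on the $\alpha$'s and $\beta$'s ensure that the outer types have outcome values in common for this unit to take.

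The next three corollaries, proved in Appendix \ref{app:cor}, remove the search over sets in leading cases. The first concerns two-sided noncompliance and needs no common support condition.

\begin{corollary}\label{cor:two}
Let $P$ satisfy \eqref{eq:P}.
\begin{itemize}
\item[(i)] If $K=1$, then $\Theta_{EM}\subsetneq\Theta_E$ if and only if
\begin{align*}
(P_{0|1}\otimes P_{1|0})\big\{(y_0,y_1):\alpha_1(\{y_0\})+\beta_1(\{y_1\})<c_1\big\}>0~.
\end{align*}
\item[(ii)] For any $K$, suppose that the supports of $\alpha_{K+1}$ and $\beta_0$ each contain at least two points. Then $\Theta_{EM}=\Theta_E$ if and only if both supports have exactly two points and, for every $1\le k\le K$, $\alpha_k$ is uniform on the first and $\beta_k$ is uniform on the second.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:bin}
Let $P$ satisfy \eqref{eq:P} and let $\Y=\{0,1\}$. Then $\Theta_{EM}\subsetneq\Theta_E$ if and only if, for some $i,j\in\{0,1\}$, the sequence
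\begin{align*}
\beta_0(\{j\}),\ F_1(\{i\},\{j\}),\ \dots,\ F_K(\{i\},\{j\}),\ \alpha_{K+1}(\{i\})
\end{align*}
has a strictly negative term somewhere between two strictly positive terms.
\end{corollary}

With $K=1$, this is Corollary 2.1 of \cite{kamat}. For larger $K$, note that $F_k(\{0\},\{1\})/c_k$ is the local average treatment effect of group $k$. Monotonicity therefore has identifying content whenever these effects change sign twice, even if there are no always-takers or never-takers.

\begin{corollary}\label{cor:cont}
Let $P$ satisfy \eqref{eq:P}. Suppose that the nonzero measures among $\alpha_1,\dots,\alpha_{K+1}$ are nonatomic and mutually absolutely continuous, and likewise for $\beta_0,\dots,\beta_K$. Let $\kappa$ be the number of $k\in\{1,\dots,K-1\}$ with $(\alpha_k,\beta_k)/c_k\ne(\alpha_{k+1},\beta_{k+1})/c_{k+1}$. Then $\Theta_{EM}\subsetneq\Theta_E$ if and only if
\begin{align*}
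\kappa+1\{\alpha_{K+1}\neq0\}+1\{\beta_0\ne0\}\ge2~.
\end{align*}
\end{corollary}

\begin{remark}
One rectangle is not enough in Proposition \ref{prop:main}. In Corollary \ref{cor:cont}, take $K=3$, $\alpha_4=\beta_0=0$ and $c_1=c_2=c_3$. Let $(\alpha_2,\beta_2)$ be the average of two distinct pairs $(\alpha_1,\beta_1)$ and $(\alpha_3,\beta_3)$. Then $\kappa=2$, so monotonicity has identifying content. Now fix any $A,B$. Since $F_2=(F_1+F_3)/2$, the bound $L_{EM}(A\times B)=\sum_k\max\{F_k(A,B),0\}$ equals $\sum_{k\le z}F_k(A,B)$ or $\sum_{k>z}F_k(A,B)$ for some $z$. Both sums are lower bounds under exogeneity alone. Indeed, $D_0=0$ and $D_3=1$ almost surely, so these sums are the Fr\'echet bounds for the units with $D_z=1$ and $D_z=0$. The lower bounds on all rectangles thus coincide. So do the upper bounds, because the marginals are point identified.
\end{remark}

\begin{remark}
Assumption S cannot simply be dropped from part (ii). Take $\Y=\{1,2,3\}$, $K=5$ and $\alpha_6=\beta_0=0$. Let groups $1,\dots,5$ have mass $1/5$ each and be concentrated on $(Y_0,Y_1)=(1,2)$, $(2,1)$, $(3,3)$, $(1,1)$ and $(2,2)$, respectively. Conditions (C1) and (C2) fail because $\alpha_6=\beta_0=0$, and (C3) fails because the five points are distinct. The only element of $\Theta_{EM}$ is uniform on these points. However, the following five equally likely units generate the same data and place no mass on $(3,3)$:
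\begin{center}
\begin{tabular}{c|ccccc}
$(Y_0,Y_1)$ & $(1,2)$ & $(2,1)$ & $(2,2)$ & $(1,3)$ & $(3,1)$\\ \hline
$D_0D_1\cdots D_5$ & 011011 & 001011 & 000101 & 000111 & 000111
\end{tabular}
\end{center}
I do not have a complete criterion for distributions at which Assumption S and (C1)--(C3) all fail.
\end{remark}

\begin{remark}
For finite $\Y$ and $K=1$, Corollary \ref{cor:two} requires at most $|\Y|^2$ comparisons. For $K=2$, deciding whether monotonicity has identifying content is NP-hard, so no polynomial-time test can replace (C2) unless $\text{P}=\text{NP}$. To see this, take a subset sum instance with positive integers $w_1,\dots,w_N$, total $w$ and integer target $0<t<w$, where $N\ge2$. Let $\Y=\{1,\dots,N\}$ and $\beta_0=0$, let $\alpha_3$ be uniform with mass $1/3$, and let $\beta_1(\{j\})=\beta_2(\{j\})=w_j/(3w)$. Let $\alpha_1$ and $\alpha_2$ each have mass $1/3$ on $\{1,2\}$, with $\alpha_1(\{1\})=(t+1/2)/(3w)$ and $\alpha_2(\{1\})=(t-1/2)/(3w)$. Only (C2) can hold, and it does exactly when $\alpha_1(A)>\beta_1(B^c)>\alpha_2(A)$ for some $A,B$. This happens if and only if $\sum_{j\in B^c}w_j=t$ for some $B$.
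\end{remark}

\begin{remark}
Each identified set has been studied on its own. \cite{bmm} describe $\Theta_E$ using random sets, and \cite{song} give nonredundant rectangle inequalities for finite outcomes; see also \cite{russell}. The representation \eqref{eq:EM} is standard, as is the use of Fr\'echet bounds under monotone selection; see, for example, \cite{kim}. The contribution here is to determine when the two sets agree. \cite{kmr} give sufficient conditions for monotonicity to be uninformative about a different parameter, the mean outcome under a counterfactual policy.
\end{remark}

\begin{remark}
For finite $\Y$, a candidate $\mu$ can be read as the capacities of a bipartite network. Exogeneity asks for one flow for each value of the instrument, whereas monotonicity asks that all types be routed simultaneously. Cut inequalities characterize the first problem \citep{gale}, but in general not multicommodity problems like the second; see \cite{dsw} for recent work. The main step of the proof, Lemma \ref{lem:cut}, shows that they do suffice when the sign pattern in (C3) is absent. Its proof uses transportation duality and no computer enumeration.
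\end{remark}

\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\Alph{section}-\arabic{equation}}

\section{Proof of Proposition \ref{prop:main}}\label{app:prop}

Let $V$ be the disjoint union of two copies of $\Y$. The first copy carries $Y_0$ and the measures $\alpha_k$, and the second carries $Y_1$ and the measures $\beta_k$. A \emph{cell} is a pair $(i,j)$ with $i$ in the first copy and $j$ in the second. For $1\le k\le K$, let $s_k=\alpha_k-\beta_k$, a signed measure on $V$ with $s_k(V)=0$. For $S\subseteq V$, let $R(S)$ be the set of cells with $i\in S$ and $j\notin S$. I identify $(A,B)$ with $S=A\sqcup B^c$, so that
\begin{align*}
R(S)=A\times B~,\qquad R(S^c)=A^c\times B^c~,\qquad s_k(S)=F_k(A,B)~.
\end{align*}
If $U$ and $W$ correspond to $(A,B)$ and $(A',B')$, then the four pairs in (C3) correspond to
\begin{align*}
\mathcal{L}(U,W)=\{U,\ W,\ U\cap W,\ U\cup W\}~.
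\end{align*}

I use two classical facts about finite nonnegative measures $\alpha$ and $\beta$ of equal mass on the two copies.
\begin{itemize}
\item[(T1)] Partition $V$ into finitely many blocks, partially ordered by $\succeq$. If $(\alpha-\beta)(S)\ge0$ for every upward closed union of blocks $S$, then some measure with marginals $\alpha,\beta$ is concentrated on the cells $(i,j)$ with $\text{block}(i)\succeq\text{block}(j)$. This is the theorem of \cite{strassen} applied to the block masses, with product measures used within each pair of blocks. With two blocks, it says that Fr\'echet bounds are attained.
\item[(T2)] If $\Y$ is finite and $x\ge0$ is a measure on $\Y^2$, then some $0\le\pi\le x$ has marginals $\alpha,\beta$ if and only if $x(A\times B)\ge\alpha(A)+\beta(B)-\alpha(\Y)$ for all $A,B$. This is the supply--demand theorem of \cite{gale}.
\end{itemize}
I also use the following lemma, which is proved in Appendix \ref{app:lem}. In it, the two parts of $V$ may be any finite sets.

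\begin{lemma}\label{lem:cut}
Let $V$ be finite. Call $(k,l,m;U,W)$ an \emph{obstruction} if $1\le k<l<m\le K$, $R(U)\cap R(W)\ne\emptyset$, $s_k(U)>0$, $s_m(W)>0$, and $s_l(S)<0$ for all $S\in\mathcal{L}(U,W)$. Suppose there is no obstruction. Let $\nu\ge0$ have marginals $\sum_{k=1}^K\alpha_k$ and $\sum_{k=1}^K\beta_k$, and suppose that
\begin{align}\label{eq:cut}
\nu(R(S))\ge\sum_{k=1}^{z}s_k(S)\qquad\text{for all }S\subseteq V\text{ and }1\le z<K~.
\end{align}
Then $\nu\in\Pi_1+\dots+\Pi_K$.
\end{lemma}

Part 1 below proves assertion (i). Parts 2 and 3 prove assertion (ii) for finite and for general outcomes.

\medskip
\textbf{Part 1}: For a set $G$, let $\lambda_r=\inf_{\pi\in\Pi_r}\pi(G)$. By \eqref{eq:EM}, $L_{EM}(G)=\sum_r\lambda_r$. Fix types $0\le k<l<m\le K+1$. Suppose that $\gamma,\rho_k,\rho_l,\rho_m$ are nonnegative measures such that $\rho_k+\gamma\in\Pi_k$, $\rho_m+\gamma\in\Pi_m$, and the signed measure $\rho_l-\gamma$ has marginals $\alpha_l,\beta_l$.

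Define $Q$ by giving the outcome measure $\rho_r$ to type $r\in\{k,l,m\}$, any $\pi_r\in\Pi_r$ to each other type, and $\gamma$ to the treatment vector
\begin{align*}
d^*_z=1\{z\ge k\}-1\{z\ge l\}+1\{z\ge m\}\in\{0,1\}~.
\end{align*}
We also have $1-d_z^*=1\{z<k\}-1\{z<l\}+1\{z<m\}$. The left side of \eqref{eq:data} is therefore the same as if the types $k,l,m$ carried $\rho_k+\gamma$, $\rho_l-\gamma$ and $\rho_m+\gamma$ and $d^*$ carried nothing. Hence $Q\in\mathbf{Q}_E$. Taking the infimum over the other $\pi_r$, it suffices to find such measures with
\begin{align}\label{eq:gain}
\gamma(G)+\rho_k(G)+\rho_l(G)+\rho_m(G)\le\lambda_k+\lambda_l+\lambda_m-\epsilon~.
\end{align}

\emph{Conditions (C1) and (C2).} Let $G=A^c\times B^c$. Use the types $(0,l,K+1)$ under (C1). Under (C2), use $(k,l,K+1)$ if $k<l$ and $(0,l,k)$ if $k>l$. Choose $\gamma$ of mass $\epsilon$ on $A\times B$ whose marginals lie below every prescribed marginal of the two outer types. A scaled product measure will do, by the definition of the slack and because $\min\{\alpha_k(A),\beta_k(B)\}\ge F_k(A,B)$.

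For each outer type $r$, we can take $\rho_r(G)=0$. For type $0$, put the unrestricted $Y_0$ in $A$. For type $K+1$, put the unrestricted $Y_1$ in $B$. For a complier group $k$, removing the marginals of $\gamma$ changes $F_k(A,B)$ to $F_k(A,B)-\epsilon\ge0$, so the Fr\'echet lower bound for $G$ is zero. For group $l$, adding the marginals of $\gamma$ changes $F_l(A,B)$ to $F_l(A,B)+\epsilon\le0$, so we can take $\rho_l(G)=-F_l(A,B)-\epsilon=\lambda_l-\epsilon$. As $\gamma(G)=0$, \eqref{eq:gain} holds.

\emph{Condition (C3).} Let $U,W$ correspond to $(A,B),(A',B')$. We may assume that
\begin{align}\label{eq:side}
s_k(U\setminus W)\ge0\ge s_k(W\setminus U)\quad\text{and}\quad s_m(W\setminus U)\ge0\ge s_m(U\setminus W)~.
\end{align}
Indeed, let $U^*$ be the union of $U\cap W$ with those of $U\setminus W$ and $W\setminus U$ that have positive $s_k$-measure, and define $W^*$ in the same way from $s_m$. This pair satisfies \eqref{eq:side}. Moreover, $s_k(U^*)\ge s_k(U)$, $s_m(W^*)\ge s_m(W)$, $\mathcal{L}(U^*,W^*)\subseteq\mathcal{L}(U,W)$ and $R(U^*)\cap R(W^*)\supseteq R(U)\cap R(W)$. So it satisfies (C3) with slack at least $\epsilon$.

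Let $G=R(U)\cup R(W)$. Partition $V$ into blocks $11,10,01,00$ according to the value of $(1_U,1_W)$. Choose $\gamma$ of mass $\epsilon$ on $R(U)\cap R(W)$, with marginals below $\alpha_k\wedge\alpha_m$ and $\beta_k\wedge\beta_m$. Its first marginal lies in block $11$ and its second in block $00$.

For group $k$, remove the marginals of $\gamma$ and use the order $10\succ11\succ00\succ01$. The three nontrivial upward closed sets then have signed masses $s_k(U\setminus W)$, $s_k(U)-\epsilon$ and $-s_k(W\setminus U)$. These are nonnegative, so (T1) provides $\rho_k$. No cell that respects this order lies in $R(U^c)$ or in $R(W)\setminus R(U)$. Hence, as in \eqref{eq:F},
\begin{align*}
\rho_k(G)=\rho_k(R(U))-\rho_k(R(U^c))=s_k(U)-\epsilon\le\lambda_k-\epsilon~.
\end{align*}
Exchanging the roles of $U$ and $W$ gives $\rho_m$ with $\rho_m(G)\le\lambda_m-\epsilon$.

For group $l$, add the marginals of $\gamma$. The nontrivial upward closed sets for the componentwise order are the members $S$ of $\mathcal{L}(U,W)$, and they have signed masses $s_l(S)+\epsilon\le0$. Applying (T1) to the reverse order gives $\rho_l$ concentrated on cells with $1_U(i)\le1_U(j)$ and $1_W(i)\le1_W(j)$. Thus $\rho_l(G)=0$. As $\gamma(G)=\epsilon$, \eqref{eq:gain} holds. This proves (i).

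\medskip
\textbf{Part 2}: Let $\Y$ be finite, let Assumption S hold, and let (C1)--(C3) fail. Two observations will be useful.

In case (d), no two of the numbers $F_k(A,B)$ have strictly opposite signs, for any $A,B$. Suppose otherwise, and suppose that $\alpha_k\ll\alpha_{K+1}$ for all $k$. After complementing $A$ and $B$ if needed, $F_k(A,B)>0>F_l(A,B)$ for some $k<l$. Then $\alpha_k(A)>0$, so $(\alpha_k\wedge\alpha_{K+1})(A)>0$ and (C2) holds. If instead $\beta_k\ll\beta_0$ for all $k$, arrange that $k>l$ and argue in the same way.

In case (b), $F_k(A,B)>0>F_l(A,B)$ forces $A$ and $B$ to be singletons. It also implies that $\alpha_k(A)$, $\beta_k(B)$ and $\beta_l(B^c)$ are positive.

Now take $Q\in\mathbf{Q}_E$ with outcome distribution $\mu$, and put $x_z=Q\{(Y_0,Y_1)\in\cdot\,,D_z=1\}$. I show in three steps that $\mu\in\Theta_{EM}$.

\emph{Step 1: removing the always-takers and never-takers.} I claim that some $0\le\pi_0\le x_K$ has the same marginals as $x_0$. If not, (T2) gives $A,B$ with
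\begin{align*}
x_K(A\times B)<x_0(A\times B)-x_0(A^c\times B^c)~.
\end{align*}
Then $\beta_0(B)\ge x_0(A\times B)>0$ and $\alpha_{K+1}(A)\ge(\mu-x_K)(A\times B)\ge(x_0-x_K)(A\times B)>0$. The signed measure $x_K-x_0$ has marginals $\sum_{k=1}^K\alpha_k$ and $\sum_{k=1}^K\beta_k$, so
\begin{align*}
\sum_{l=1}^KF_l(A,B)=(x_K-x_0)(A\times B)-(x_K-x_0)(A^c\times B^c)<0~.
\end{align*}
Thus (C1) holds, a contradiction. Set $\nu=x_K-\pi_0$ and $\pi_{K+1}=\mu-x_K$. Then $\mu=\pi_0+\nu+\pi_{K+1}$, where $\pi_0\in\Pi_0$, $\pi_{K+1}\in\Pi_{K+1}$, and $\nu\ge0$ has the marginals required by Lemma \ref{lem:cut}.

\emph{Step 2: $\nu$ satisfies \eqref{eq:cut}.} Suppose that, for some $1\le z<K$ and some $A,B$,
\begin{align}\label{eq:viol}
\nu(A\times B)<\sum_{r=1}^zF_r(A,B)~.
\end{align}
Deleting from $A$ a point at which $\alpha_1+\dots+\alpha_z$ vanishes preserves \eqref{eq:viol}. So does adding to $B$ a point $j$ at which $\beta_{z+1}+\dots+\beta_K$ vanishes, since the right side rises by $\nu(\Y\times\{j\})$. We may therefore assume that the first of these sums is positive at every point of $A$, and the second at every point of $B^c$.

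Since $\sum_{r=1}^KF_r(A,B)\le\nu(A\times B)$ and $\nu\ge0$, \eqref{eq:viol} gives $k\le z<l$ with $F_k(A,B)>0>F_l(A,B)$. This is impossible in case (d). In the other cases, $\alpha_k$ is positive at every point of $A$ and $\beta_l$ at every point of $B^c$. In case (a), this holds because $k=z=1$ and $l=K=2$. In case (b) it was observed above, and in case (c) it follows from the common supports.

The failure of (C2) at $(A,B)$ and at $(A^c,B^c)$ now gives $\alpha_{K+1}(A)=0$ and $\beta_0(B^c)=0$. Splitting $\mu$ according to $D_z$,
\begin{align*}
\nu(A\times B^c)\le\mu(A\times B^c)\le P_{0|z}(A)+P_{1|z}(B^c)=\sum_{r=z+1}^K\alpha_r(A)+\sum_{r=1}^z\beta_r(B^c)~.
\end{align*}
Subtracting this from $\nu(A\times\Y)=\sum_{r=1}^K\alpha_r(A)$ contradicts \eqref{eq:viol}.

\emph{Step 3: splitting $\nu$.} Remove from $V$ the points that have zero mass in every complier group. There is then no obstruction. In case (a) there are too few groups, and in case (d) there are no opposite signs. In cases (b) and (c), take an obstruction and a cell $(i,j)\in R(U)\cap R(W)$. Then $\alpha_k,\alpha_m$ are positive at $i$ and $\beta_k,\beta_m$ are positive at $j$, by the observation above in case (b) and by the common supports in case (c). So (C3) holds, a contradiction. Lemma \ref{lem:cut} now gives $\nu\in\Pi_1+\dots+\Pi_K$, and $\mu\in\Theta_{EM}$ by \eqref{eq:EM}.

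\medskip
\textbf{Part 3}: Let $\Y$ be infinite, with the other hypotheses of Part 2 unchanged, and take $\mu\in\Theta_E$. Fix densities of all the measures $\alpha_k$ and $\beta_k$ with respect to their sum. Choose successively finer finite partitions $\mathcal{P}_n$ of $\Y$ that generate the Borel sets. Choose them so that each of these densities is either everywhere positive or everywhere zero on each member.

Let $P^n$ and $\mu^n$ record only the member of $\mathcal{P}_n$ in which each outcome lies. Then $P^n$ satisfies \eqref{eq:P} and Assumption S, and $\mu^n$ belongs to its identified set under exogeneity. If two of the measures $\alpha_k$, or two of the $\beta_k$, give positive mass to a member of $\mathcal{P}_n$, then so does their minimum. Hence any of (C1)--(C3) for $P^n$ would imply the same condition for $P$. Part 2 therefore applies, and $\mu^n=\sum_{r=0}^{K+1}\pi^n_r$ as in \eqref{eq:EM}.

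For $C,C'\in\mathcal{P}_n$ with $\mu(C\times C')>0$, define $h_r^n=\pi_r^n(C\times C')/\mu(C\times C')$ on $C\times C'$. These functions are nonnegative and sum over $r$ to one, $\mu$-almost everywhere. Along a subsequence, each $h_r^n$ converges weakly in $L^2(\mu)$ to some $h_r\ge0$, with $\sum_rh_r=1$. If $A$ is a union of members of some $\mathcal{P}_N$ and $r\ge1$, then $\int_{A\times\Y}h^n_r\,d\mu=\alpha_r(A)$ for all $n\ge N$. The same therefore holds for $h_r$. Such sets $A$ form a generating algebra, so $h_r\,d\mu$ has first marginal $\alpha_r$. Likewise, it has second marginal $\beta_r$ for $r\le K$. Thus $\mu\in\Theta_{EM}$ by \eqref{eq:EM}, which proves (ii).

The final equivalence follows from (i), (ii) and $\Theta_{EM}\subseteq\Theta_E$. \qed

\section{Proof of Lemma \ref{lem:cut}}\label{app:lem}

Taking $U=W$ in the definition of an obstruction, and then taking complements, gives the following fact:
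\begin{align}\label{eq:signs}
\text{for no $S$ and $k<l<m$ has $(s_k(S),s_l(S),s_m(S))$ the strict signs $(+,-,+)$ or $(-,+,-)$.}
\end{align}
Here I use that $s_k(S)>0$ implies $R(S)\neq\emptyset$.

\medskip
\textbf{Part 1}: I first reduce the lemma to a choice of dual solutions. The set $\Pi_1+\dots+\Pi_K$ is compact and convex. By separation, it suffices to show, for each function $f$ on the cells, that
\begin{align}\label{eq:sep}
\int f\,d\nu\ge\sum_{k=1}^K\min_{\pi\in\Pi_k}\int f\,d\pi~.
\end{align}
For $\varphi:V\to\mathbf{R}$, write $\Delta\varphi(i,j)=\varphi(i)-\varphi(j)$ and $s_k(\varphi)=\int\varphi\,ds_k$. By linear programming duality, the $k$th minimum equals $\max\{s_k(\varphi):\Delta\varphi\le f\}$. Let $\Phi_k$ be the nonempty polyhedron of maximizers.

Given $\varphi_k\in\Phi_k$ for each $k$, put $u_z=\varphi_z-\varphi_{z+1}$ for $1\le z<K$. A \emph{valley} is a triple $(z,z',e)$, with $z<z'$ and $e$ a cell, such that $\Delta u_z(e)>0>\Delta u_{z'}(e)$. In words, the sequence $\Delta\varphi_k(e)$ falls and later rises.

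Suppose that there is no valley. Then, at every cell,
\begin{align*}
\Delta\varphi_K+\sum_{z}(\Delta u_z)^+=\max_k\Delta\varphi_k\le f~.
\end{align*}
For any $u$, we have $(\Delta u)^+=\int 1_{R(\{u>t\})}\,dt$. Since $s_k(V)=0$, we also have $s_k(u)=\int s_k(\{u>t\})\,dt$. The marginals of $\nu$ and \eqref{eq:cut} then give
\begin{align*}
\int f\,d\nu\ge\sum_{k=1}^Ks_k(\varphi_K)+\sum_{z=1}^{K-1}\sum_{k=1}^zs_k(u_z)=\sum_{k=1}^Ks_k(\varphi_k)~,
\end{align*}
which is \eqref{eq:sep}. It remains to find dual solutions without a valley.

\medskip
\textbf{Part 2}: Consider the problem of minimizing
\begin{align*}
T=\sum_{z=1}^{K-1}\ \sum_{\{v,v'\}\subseteq V}|u_z(v)-u_z(v')|
\end{align*}
over $\Phi_1\times\dots\times\Phi_K$. It is equivalent to a linear program that is bounded below, so the minimum is attained. I will show that no minimizer has a valley. Below, $t>0$ is always sufficiently small. Call $U$ a \emph{top set} of $u$ if $\emptyset\ne U\ne V$ and $\min_Uu>\max_{U^c}u$. Two properties are needed.
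\begin{itemize}
\item[(D1)] If $\varphi\in\Phi_l$ and $\Delta\varphi<f$ on $R(S)$, then $s_l(S)\le0$. If also $s_l(S)=0$, then $\varphi+t1_S\in\Phi_l$.
\item[(D2)] At a minimizer of $T$, if $U$ is a top set of $u_z$, then $s_k(U)>0$ for some $k\le z$. If $W$ is a top set of $-u_z$, then $s_m(W)>0$ for some $m>z$.
\end{itemize}
Property (D1) holds because $\varphi+t1_S$ is feasible and has objective value $s_l(\varphi)+ts_l(S)$.

For (D2), suppose that $s_k(U)\le0$ for all $k\le z$. Let $h\ge1$ be the smallest index such that $\min_Uu_r\ge\max_{U^c}u_r$ for all $h\le r\le z$. For $h\le k\le z$, the set $U$ is a top set of $\varphi_k-\varphi_{z+1}=u_k+\dots+u_z$. Hence $\Delta\varphi_k<\Delta\varphi_{z+1}\le f$ on $R(U^c)$. By (D1), $s_k(U^c)=0$, and we may add $t1_{U^c}$ to each of $\varphi_h,\dots,\varphi_z$.

This changes only $u_z$ and, if $h>1$, $u_{h-1}$. The contribution of $u_z$ to $T$ falls by $t|U||U^c|$. The contribution of $u_{h-1}$ rises by strictly less, because $u_{h-1}(v)<u_{h-1}(v')$ for some $v\in U$ and $v'\notin U$. This contradicts minimality. The second statement of (D2) follows by reversing the order of the groups.

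\medskip
\textbf{Part 3}: Suppose that some minimizer has a valley. Among all minimizers and their valleys $(z,z',e)$, choose one with $z'-z$ smallest. Write $e=(i,j)$ and put
\begin{align*}
U=\{v:u_z(v)\ge u_z(i)\}~,\quad W=\{v:u_{z'}(v)\le u_{z'}(i)\}~,\quad\Lambda=\{z+1,\dots,z'\}~,
\end{align*}
and $\mathcal{L}=\mathcal{L}(U,W)$. Then $U$ is a top set of $u_z$, $W$ is a top set of $-u_{z'}$, and $e\in R(S)$ for every $S\in\mathcal{L}$. By (D2), there are $k\le z$ and $m>z'$ with $s_k(U)>0$ and $s_m(W)>0$.

On $R(U)$ we have $\Delta u_z>0$. As there is no shorter valley, $\Delta u_r\ge0$ on $R(U)$ for $z<r<z'$. Hence $\Delta\varphi_l<\Delta\varphi_z\le f$ on $R(U)$ for every $l\in\Lambda$. Similarly, $\Delta u_r\le0$ on $R(W)$ for $z<r<z'$, so $\Delta\varphi_l<\Delta\varphi_{z'+1}\le f$ on $R(W)$. Since $R(S)\subseteq R(U)\cup R(W)$ for $S\in\mathcal{L}$, property (D1) applies to every $l\in\Lambda$ and $S\in\mathcal{L}$. As $(k,l,m;U,W)$ is not an obstruction,
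\begin{align}\label{eq:zero}
\max_{S\in\mathcal{L}}s_l(S)=0\qquad\text{for every }l\in\Lambda~.
\end{align}
The next three steps rule this out.

\emph{Step 1: no $S\in\mathcal{L}$ has $s_l(S)=0$ for all $l\in\Lambda$.} Otherwise, add $t1_S$ to $\varphi_l$ for every $l\in\Lambda$. This subtracts $t1_S$ from $u_z$ and from $-u_{z'}$, and changes no other $u_r$. Any pair $v\in S$, $v'\notin S$ has either $v\in U$, $v'\notin U$ or $v\in W$, $v'\notin W$. So one of its two affected terms in $T$ falls by $t$, and the other rises by at most $t$. For the pair $\{i,j\}$, both terms fall. This contradicts minimality.

Together with \eqref{eq:zero}, Step 1 implies that $z+1<z'$.

\emph{Step 2: $s_{z+1}(U)<0$ and $s_{z'}(W)<0$.} If $s_{z+1}(U)=0$, add $t1_U$ to $\varphi_{z+1}$. The contribution of $u_z$ to $T$ falls by $t|U||U^c|$, and that of $u_{z+1}$ rises by at most this amount. We therefore obtain another minimizer. In it, $\Delta u_{z+1}(e)$ has increased from a nonnegative value, so $(z+1,z',e)$ is a shorter valley. This is a contradiction. The second inequality is symmetric.

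\emph{Step 3: the remaining signs are inconsistent.} I use the identities
\begin{align}
s_r(U\setminus W)&=s_r(U)-s_r(U\cap W)=s_r(U\cup W)-s_r(W)~,\label{eq:id1}\\
s_r(W\setminus U)&=s_r(W)-s_r(U\cap W)=s_r(U\cup W)-s_r(U)~.\label{eq:id2}
\end{align}
Let $l=z+1$. By Step 2 and \eqref{eq:zero}, $s_l(U\cup W)+s_l(U\cap W)=s_l(U)+s_l(W)<0$. So at least one term on the left is negative.

Suppose first that $s_l(U\cup W)<0$. By \eqref{eq:zero}, $s_l(U\cap W)=0$ or $s_l(W)=0$, so \eqref{eq:id1} gives $s_l(U\setminus W)<0$. As $(k,l,m;U,U\cup W)$ is not an obstruction, $s_m(U\cup W)\le0$, and so $s_m(U\setminus W)<0$. By \eqref{eq:signs},
\begin{itemize}
\item[(I)] $s_r(U\setminus W)\le0$ for all $r\in\Lambda$, strictly for $r=z+1$.
\end{itemize}
Suppose next that $s_l(U\cap W)<0$. By \eqref{eq:zero}, $s_l(W)=0$ or $s_l(U\cup W)=0$, so \eqref{eq:id2} gives $s_l(W\setminus U)>0$. As $(k,l,m;U,U\cap W)$ is not an obstruction, $s_m(U\cap W)\le0$, and so $s_m(W\setminus U)>0$. By \eqref{eq:signs},
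\begin{itemize}
\item[(II)] $s_r(W\setminus U)\ge0$ for all $r\in\Lambda$, strictly for $r=z+1$.
\end{itemize}
Thus (I) or (II) holds. The same argument with $l=z'$, and with $(k,U)$ and $(m,W)$ exchanged, gives one of
\begin{itemize}
\item[(I$'$)] $s_r(W\setminus U)\le0$ for all $r\in\Lambda$, strictly for $r=z'$;
\item[(II$'$)] $s_r(U\setminus W)\ge0$ for all $r\in\Lambda$, strictly for $r=z'$.
\end{itemize}
Now (I) contradicts (II$'$), and (II) contradicts (I$'$). Under (I) and (I$'$), the set $U\cap W$ attains the maximum in \eqref{eq:zero} for every index in $\Lambda$. Under (II) and (II$'$), the set $U\cup W$ does. Either conclusion contradicts Step 1. Hence no minimizer has a valley, and the lemma follows from Part 1. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\textbf{Corollary \ref{cor:two}}: For (i), Assumption S(a) holds and only (C1) is possible. If (C1) holds at $(A,B)$, then $A\times B$ has positive product measure and lies in the displayed set. Conversely, if that set has positive measure, it contains a point $(y_0,y_1)$ with $y_0$ in the support of $P_{0|1}$ and $y_1$ in the support of $P_{1|0}$. Small balls around $y_0$ and $y_1$ then satisfy (C1).

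For (ii), suppose that $\Theta_{EM}=\Theta_E$, so that (C1) fails by Proposition \ref{prop:main}(i). Say that a set \emph{splits} a measure if both it and its complement have positive mass. Let $A$ split $\alpha_{K+1}$ and let $B$ split $\beta_0$; such sets exist by hypothesis. Then $F_l(A,B)\ge0$ and $F_l(A^c,B^c)\ge0$, so $F_l(A,B)=0$. Likewise $F_l(A,B^c)=0$. Hence $\alpha_l(A)=\beta_l(B)=c_l/2$ for all $l$ and all such $A,B$. There cannot be three disjoint sets of mass $c_l/2$, so each support has exactly two points, and $\alpha_l$ and $\beta_l$ are uniform on them.

Conversely, suppose that the measures have this form. Then $F_l(A,B)\ge0$ whenever $A$ and $B$ meet the two supports, so (C1) fails. Also $F_l/c_l$ does not depend on $l$, so (C2) and (C3) fail. As Assumption S(c) holds, $\Theta_{EM}=\Theta_E$. \qed

\medskip
\textbf{Corollary \ref{cor:bin}}: Assumption S(b) holds. In each of (C1)--(C3), the sets $A$ and $B$ must be singletons $\{i\}$ and $\{j\}$. The same is true of $A'$ and $B'$ in (C3), whose last line then forces $(A',B')=(A,B)$. Moreover, $F_k(\{i\},\{j\})>0$ implies $\alpha_k(\{i\})>0$ and $\beta_k(\{j\})>0$. The three conditions therefore say that the sequence contains the signs $(+,-,+)$, with two, one or none of the positive terms being its first or last term. \qed

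\medskip
\textbf{Corollary \ref{cor:cont}}: Assumption S(c) holds. Condition (C1) requires both indicators to equal one, (C2) requires $\kappa\ge1$ and one indicator to equal one, and (C3) requires $\kappa\ge2$. This proves necessity. If both indicators equal one, sufficiency follows from Corollary \ref{cor:two}(ii).

For the remaining cases, suppose that groups $k$ and $l$ have different normalized marginals. Then $s_k$ and $s_l$ are linearly independent, because $s_k/c_k$ and $s_l/c_l$ both give mass one to the first copy of $\Y$. So there is a simple function $g$ on $V$ with $|g|\le1/6$ and $s_k(g)>0>s_l(g)$. If $\kappa\ge2$, choose $k<l<m$ such that group $l$ differs from both others, and choose $g'$ in the same way for $m$ and $l$. Otherwise set $g'=0$, and choose $k<l$ if $\alpha_{K+1}\ne0$ and $k>l$ if $\beta_0\neq0$.

By \cite{dww}, given finitely many finite nonatomic measures and nonnegative measurable functions $p_1,p_2,p_3$ that sum to one, there is a partition $S_1,S_2,S_3$ such that each measure of $S_n$ equals its integral of $p_n$. Apply this to $\alpha_r$ and $\beta_r$, $1\le r\le K$, viewed as measures on $V$, with
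\begin{align*}
p_1=\tfrac13+g~,\qquad p_2=\tfrac13+g'-g~,\qquad p_3=\tfrac13-g'~.
\end{align*}
Let $U=S_1$ and $W=S_1\cup S_2$. For every complier group $r$, we have $s_r(U)=s_r(g)$, $s_r(W)=s_r(g')$, $\alpha_r(U)>0$ and $\beta_r(W^c)>0$. Also $\mathcal{L}(U,W)=\{U,W\}$. By mutual absolute continuity, $(U,W)$ satisfies (C3) if $\kappa\ge2$, and $U$ satisfies (C2) otherwise. \qed

\end{document}
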